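# Least-Squares Particle Filters: signed weights avoid the curse of dimensionality when posterior covariances are bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters that sample from transition kernels and use non-negative weights can need exponentially many particles in the dimension $d$, however their mixture proposal is optimized. We study a filter whose weights solve a linear system with no sign constraint. We assume additive Gaussian observation noise and a geometrically mixing hidden chain. We also assume that the posterior covariance of the noiseless observations is bounded in operator norm, for all data and all sensor precisions up to twice the nominal one. Then $(d/\delta)^{O(\log^3(1/\delta))}$ forward simulations estimate the filtering expectation of any fixed bounded function with root mean squared error $\delta$, uniformly in time and on average over data from the model. The model need not be spatially local or close to linear Gaussian. The main step is a dimension-free inequality: under the covariance bound, the best polynomial estimator of degree $k$ has mean squared error at most $1+O(1/k)$ times that of the Bayes estimator. The proof also extends the Gaussian polynomial approximation inequality, with its sharp constant, to every strongly log-concave measure.

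## 1 Introduction

State-space models (SSMs) describe a hidden process that is seen through noisy measurements. Particle filters (PFs) approximate its posterior distribution with $M$ weighted samples. Their main weakness is that $M$ typically grows exponentially with the dimension (Bengtsson et al., 2008). Much research has therefore gone into better proposals. The optimized auxiliary PF (OAPF) of Branchini and Elvira (2021) fits a mixture proposal to the posterior by non-negative least squares.

In this paper, we ask how much a convex fit can achieve in high dimension. With transition kernels and non-negative particle weights, it cannot remove the exponential cost. We therefore apply least squares to the particle weights themselves and let them take either sign. The resulting *least-squares particle filter* (LSPF) is a polynomial regression on simulated observations. Such regressions are well known, but their cost is polynomial only if the degree can be chosen independently of the dimension. We prove that, under Gaussian observation noise, a bound on posterior covariances is enough for this.

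Section 2 recalls the filtering problem and the OAPF. Section 3 presents the LSPF and states our results. Section 4 discusses earlier work, Section 5 checks the assumptions in two families of models, and Section 6 concludes. The supplementary material contains the proofs.

**Contributions.** (1) For a signal in Gaussian noise whose posterior covariance is bounded at the given and all larger noise levels, we show that degree-$k$ polynomials attain the Bayes risk up to a factor $1+O(1/k)$. This holds in every dimension and for every square-integrable estimand (Theorem 2). The underlying approximation inequality is sharp, and it applies to all strongly log-concave measures (Corollary 1).

(2) If the bound also holds down to half the noise variance, the excess risk is $O(e^{-ck^{1/3}})$ (Theorem 3). If the signal is polynomially bounded and the covariance bound holds only with overwhelming probability, the excess risk for bounded estimands is $O(\log k/k)$ in the high-dimensional limit (Theorem 4).

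(3) For mixing SSMs with Gaussian observation noise and bounded posterior covariances, we deduce a time-uniform error bound for the LSPF. Under geometric mixing, its cost at fixed accuracy is polynomial in the dimension (Theorem 1).

(4) On product models in the same class, we show that filters with transition kernels and non-negative weights need exponentially many particles. With signed weights, the exponent of the polynomial must still grow with the accuracy (Proposition 1).

## 2 Background

### 2.1 State-Space Models and Particle Filtering

Let $(x_t)_{t\ge0}$ be a Markov chain on a standard Borel space, observed through
$$y_t=c_t(x_t)+v_t\in\mathbb R^d,\qquad t\ge1 .$$
The maps $c_t$ are measurable. The noises $v_t\sim\mathcal N(0,I)$ are independent of each other and of the chain. A PF estimates $I_t(h)=\mathbb E[h(x_t)\mid y_{1:t}]$ by $\widehat I_t(h)=\sum_{m=1}^M w_t^{(m)}h(x_t^{(m)})$, with particles and weights that do not depend on $h$. We measure its error by
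$$\mathrm{Err}_t^2=\sup_{|h|\le1}\mathbb E\big(\widehat I_t(h)-I_t(h)\big)^2 .$$
The expectation covers both the simulation and the data, which are drawn from the model. The mixing coefficients of the chain are
$$\beta(\ell)=\sup_r\ \mathbb E\,\big\|\mathrm{Law}(x_{r+\ell}\mid x_r)-\mathrm{Law}(x_{r+\ell})\big\|_{\rm TV},$$
where total variation is the largest difference between the probabilities of an event.

### 2.2 Optimized Auxiliary Particle Filters

We call a PF a *transition-kernel filter* if it works as follows at time $t$. It holds $M$ ancestors computed from $y_{1:t-1}$ and its own randomness. After seeing $y_t$, it chooses a mixture of their transition kernels, draws $M$ particles from that mixture, and weights them in any way.

The bootstrap filter is of this type. So is the implementation of the OAPF tested by Branchini and Elvira (2021). Its mixture weights solve a linear system $\mathbf Q\lambda=\widetilde\pi$ in the least-squares sense, subject to $\lambda\ge0$, and its particle weights are normalized importance weights.

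**The cost of non-negative weights.** Consider $d$ independent copies $(x^j_t,y^j_t)$ of a scalar model. Fix $|h_0|\le1$ and put
$$\xi^j=\mathbb E[h_0(x^j_t)\mid y_{1:t}]-\mathbb E[h_0(x^j_t)\mid y_{1:t-1}],\qquad \gamma=\mathbb E(\xi^j)^2 .$$
Assume $\gamma>0$, so that the last observation is informative.

**Proposition 1.** *Every transition-kernel filter satisfies the following in this model.*

*(a) If $\sum_m|w^{(m)}_t|\le B$, then $\mathrm{Err}_t\ge\sqrt\gamma-B\sqrt{2\log(2M^2)/(\gamma d)}$.*

*(b) If $t=1$ and $\mathbb E h_0(x_1^j)=0$, then for arbitrary real weights and $1\le k\le d$, $\mathrm{Err}_1^2\ge\gamma^k\big(1-M^2/\binom dk\big)$.*

*Proof:* See Section A.5. □

Normalized non-negative weights have $B=1$. An error below $\sqrt\gamma/2$ then requires $2M^2\ge e^{\gamma^2d/8}$, whatever the mixture weights are.

## 3 Least-Squares Particle Filters

### 3.1 The LSPF Framework

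The LSPF has a degree $k$ and a window length $L$. It needs only a simulator of the model, and it never resamples.

> **Algorithm 1: Least-Squares Particle Filter**
>
> Draw $x_0^{(1)},\dots,x_0^{(M)}$ independently from the prior. For $t=1,2,\dots$:
>
> *(a) Sampling step.* Move each particle independently with the transition kernel, and simulate its own observation $y_t^{(m)}=c_t(x_t^{(m)})+v_t^{(m)}$. Stack its last $\min(L,t)$ observations into a vector $z^{(m)}$. Stack the real observations in the same way into $z^{(0)}$.
>
> *(b) Optimization step.* For $0\le e,m\le M$, set $\mathbf Q_{em}=(1+z^{(e)}\cdot z^{(m)})^k$ and $\pi_e=\mathbf Q_{e0}$. Let $\lambda\in\mathbb R^{M+1}$ be the solution of $\mathbf Q\lambda=\pi$ with the smallest Euclidean norm.
>
> *(c) Weighting step.* Set $w_t^{(m)}=(1-\lambda_0)\lambda_m$ for $m=1,\dots,M$.

Steps (b) and (c) are the regression estimator of Forster and Warmuth (2002), written as particle weights. The weights may be negative and need not sum to one.

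### 3.2 Accuracy of the LSPF Weights

**Assumption 1.** There is $\Lambda<\infty$ with the following property for every $t$. The law $P$ of $u=(c_1(x_1),\dots,c_t(x_t))$ has a finite Laplace transform. For every vector $\theta$ and every diagonal matrix $0\preceq D\preceq2I$, the probability measure proportional to
$$\exp\big(\theta\cdot u-\tfrac12u^\top Du\big)P(du)$$
has covariance at most $\Lambda I$.

These measures are the posteriors of $u$ when the sensors have precisions $D$, together with their limits. The assumption bounds only the largest eigenvalue of the covariance. The total information in one observation may grow linearly with $d$.

**Theorem 1.** *Under Assumption 1, run Algorithm 1 with $L=R\ell$, where $R,\ell\ge1$ are integers. Then*
$$\sup_{t\ge1}\mathrm{Err}_t^2\ \le\ \min\Big\{\frac{\Lambda e^\Lambda}{k+1},\,Ce^{-ck^{1/3}}\Big\}+\frac{\Lambda e^\Lambda}{R}+4\beta(\ell)+\frac{2}{M+1}\binom{dL+k}{k},$$
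*where $C,c>0$ depend only on $\Lambda$.*

*Proof:* See Section A.4. □

The first term is the error of polynomial approximation. The main work is to show that it does not depend on $d$ or $L$.

### 3.3 Approximation of the Bayes Estimator by Polynomials

Let $(h,u)\in\mathbb R\times\mathbb R^n$ be random, with $\mathbb Eh^2<\infty$. Throughout this section, $u$ is sub-Gaussian in the qualitative sense that $\mathbb Ee^{\epsilon|u|^2}<\infty$ for some $\epsilon>0$. Let $Y_s=u+B_s$, where $B$ is a standard Brownian motion independent of $(h,u)$. The observation is $y=Y_1$. Write $\mathcal P_k$ for the polynomials of total degree at most $k$, and define
$$C_s(z)=\mathrm{Cov}(u\mid Y_s=z),\qquad \mathrm{mmse}(h)=\mathbb E\,\mathrm{Var}(h\mid y),\qquad \mathrm{mse}_k(h)=\min_{P\in\mathcal P_k}\mathbb E\big(h-P(y)\big)^2 .$$

**Theorem 2.** *Suppose that $C_s(z)\preceq\Lambda_sI$ for all $z$ and all $s\ge1$, where $s\mapsto\Lambda_s$ is bounded and continuous. Let $\Gamma=\exp\int_1^\infty\Lambda_ss^{-2}\,ds$. Then for every $k\ge0$ and every bounded Lipschitz $F$,*
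$$\min_{P\in\mathcal P_k}\mathbb E\big(F(y)-P(y)\big)^2\le\frac{\Gamma}{k+1}\,\mathbb E|\nabla F(y)|^2. \tag{1}$$
*Consequently, for every square-integrable $h$,*
$$\mathrm{mse}_k(h)\le\Big(1+\frac{\Lambda_1\Gamma}{k+1}\Big)\,\mathrm{mmse}(h). \tag{2}$$

*Proof:* See Section A.1. □

A constant bound $\Lambda_s=\Lambda$ gives $\Gamma=e^\Lambda$. The constant is much better for log-concave laws. Call a density $e^{-V}$ *$b$-strongly log-concave* if $V-|x|^2/(2b)$ is convex. Such a law satisfies
$$\mathrm{Var}(G)\le b\,\mathbb E|\nabla G|^2, \tag{3}$$
and in particular has covariance at most $bI$ (Brascamp and Lieb, 1976).

If $u$ is $S$-strongly log-concave, we may therefore take $\Lambda_s=Ss/(S+s)$. Then $\Gamma=1+S$, and (2) becomes
$$\mathrm{mse}_k(h)\le\Big(1+\frac S{k+1}\Big)\,\mathrm{mmse}(h). \tag{4}$$

For $u\sim\mathcal N(0,SI)$, a Hermite polynomial of degree $k+1$ gives equality in (1), so the constant is optimal. If $h$ is such a polynomial in $u$, then $\mathrm{mse}_k/\mathrm{mmse}=\big(1-(S/(1+S))^{k+1}\big)^{-1}$. This equals the factor in (4) when $k=0$, and is asymptotic to it for each $k$ as $S\to\infty$.

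Letting the noise vanish gives an inequality that involves no observations.

**Corollary 1.** *If $\mu$ is a $b$-strongly log-concave probability measure on $\mathbb R^n$, then for every Lipschitz $F$ and every $k\ge0$,*
$$\min_{P\in\mathcal P_k}\int(F-P)^2d\mu\le\frac b{k+1}\int|\nabla F|^2d\mu .$$

Posterior expectations are smoother than general Lipschitz functions, which leads to a faster rate.

**Theorem 3.** *If $C_s(z)\preceq\Lambda I$ for all $z$ and all $s\ge1/2$, then*
$$\mathrm{mse}_k(h)-\mathrm{mmse}(h)\le Ce^{-ck^{1/3}}\,\mathrm{Var}(h),$$
*where $C,c>0$ depend only on $\Lambda$.*

*Proof:* See Section A.2. □

The covariance bound may also fail on rare data.

**Theorem 4.** *Consider a sequence of problems indexed by $n$, with $|u|\le n^a$ almost surely for a fixed $a$. Suppose that $\sup_{s\ge1}\mathbb P(\|C_s(Y_s)\|_{\rm op}>\Lambda)$ tends to zero faster than every power of $1/n$. Then for every $k$,*
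$$\limsup_{n\to\infty}\ \sup_{|h|\le1}\big(\mathrm{mse}_k(h)-\mathrm{mmse}(h)\big)\le C\,\frac{\log(k+2)}{k+1},$$
*where $C$ depends only on $\Lambda$.*

*Proof:* See Section A.3. □

For polynomially bounded signals, a gap to the Bayes risk that persists at every fixed degree thus forces the posterior covariance to diverge. It must do so at the given or a larger noise level, with probability that is not superpolynomially small.

**Idea of the proof.** Let $\varphi(y)$ be orthogonal to $\mathcal P_k$. As noise is added, the variance of $\mathbb E[\varphi(y)\mid Y_s]$ decays at least as fast as $s^{-k-1}$. The constant in this decay depends on the dimension, but the exponent does not. The covariance bound makes a rescaled Rayleigh quotient monotone in $s$. This carries the exponent from $s=\infty$ back to $s=1$, where it forces $\varphi$ to oscillate rapidly. A second differential inequality then shows that $\varphi$ is nearly orthogonal to every function with a small gradient.

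### 3.4 Selection of Degree, Window, and Computational Complexity

Suppose that Assumption 1 holds and that $\beta(\ell)\le C_0d^{a}\rho^\ell$ with $\rho<1$. For $\delta\le1/2$, Theorem 1 gives $\sup_t\mathrm{Err}_t\le\delta$ with
$$k=O\big(\log^3(1/\delta)\big),\qquad L=O\big(\delta^{-2}\log(d/\delta)\big),\qquad M=(d/\delta)^{O(\log^3(1/\delta))}.$$
The implied constants depend only on $\Lambda,C_0,a,\rho$. Each time step takes $M$ calls to the simulator and $O(M^2(dL+k)+M^3)$ arithmetic operations. At fixed accuracy, this is polynomial in $d$ and independent of $t$.

Proposition 1(b) shows that every transition-kernel filter, including the LSPF, can need $d^{\Omega(\log(1/\delta))}$ particles for large $d$. We do not know the optimal power of the logarithm.

## 4 Related Work

Bengtsson et al. (2008) established the collapse of importance weights in high dimension, and Proposition 1 is a simple companion to their result. González et al. (2026) study importance sampling with the same data-averaged error as ours, and find model classes with polynomial error constants.

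Rebeschini and van Handel (2015) prove bounds that are uniform in time and dimension for local marginals of a block PF. Their algorithm uses a known spatial graph with weak interactions, and in that setting it needs far fewer particles than ours. Calvello et al. (2024) bound the distance between the ensemble Kalman filter and the true filter in near-linear models, with a bias controlled by the size of the nonlinearity. Theorem 1 uses neither a graph nor closeness to a Gaussian model. It covers global test functions, and its bias can be made arbitrarily small.

Regression on simulated observations appears in Lei and Bickel (2011), and polynomial conditional expectations are used for filtering by Matthies et al. (2016). Signed weights arise in kernel Bayes methods (Fukumizu et al., 2013) and in compressed Monte Carlo (Martino and Elvira, 2021). Lemma 5 below is due to Forster and Warmuth (2002). Our contribution is the dimension-free bound on the degree. The quantity $\mathrm{mse}_k$ is the low-degree risk that Schramm and Wein (2022) use to give evidence of computational hardness.

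The case $k=0$ of (1) is the Poincaré inequality obtained from stochastic localization or the Polchinski flow (Chen and Eldan, 2022; Bauerschmidt et al., 2024). Those methods also give rapidly mixing Markov chains, which need access to the model density.

Our proof builds on Klartag and Putterman (2023). They derived the identities in Lemma 1 and proved that the Rayleigh quotient is monotone for log-concave measures. Comparing a monotone frequency with an order of vanishing is a classical idea in unique continuation (Poon, 1996). Kaufman and Oppenheim (2020) give a related local-to-global analysis of higher eigenvalues on simplicial complexes.

Milman (2018) compared all eigenvalues of a strongly log-concave measure with the Gaussian ones. His result implies that *some* space of dimension $\dim\mathcal P_k$ satisfies Corollary 1, but that space depends on $\mu$. Corollary 1 shows that $\mathcal P_k$ itself always works, which is what a simulation-based method needs. Bizeul and Klartag (2025) obtain learning guarantees for log-concave measures that have the Gaussian approximation rate. To our knowledge, that rate had not been established for general strongly log-concave measures.

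## 5 Examples

We report no numerical experiments. Instead, we verify the hypotheses of Section 3.4 in two families with deterministic $x_0$. Both contain product models to which Proposition 1 applies.

**1. Linear Dynamics with Non-Gaussian Noise.** Let $x_t=\mathbf Ax_{t-1}+\zeta_t\in\mathbb R^d$ and $c_t(x)=\mathbf Hx$. The matrices are arbitrary, subject to $\|\mathbf A\|_{\rm op}\le\rho<1$. The $\zeta_t$ are independent with density $e^{-V}$, where $\sigma^{-2}I\preceq\nabla^2V\preceq\alpha I$.

Here $u=\mathbf G\zeta+\text{const}$, with $\|\mathbf G\|_{\rm op}\le\|\mathbf H\|_{\rm op}/(1-\rho)$. Every tilt in Assumption 1 leaves $\zeta$ $\sigma^2$-strongly log-concave. The assumption therefore holds with
$$\Lambda=S:=\sigma^2\|\mathbf H\|_{\rm op}^2/(1-\rho)^2 .$$
Applying (3) after a linear change of variables gives
$$C_s\preceq\mathbf G(\sigma^{-2}I+\mathbf G^\top\mathbf G/s)^{-1}\mathbf G^\top\preceq\frac{Ss}{S+s}I,$$
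so (4) holds too. Neither $S$ nor $\alpha\sigma^2$ has to be small.

Shifting $\zeta_t$ by a vector $e$ changes its law by at most $\sqrt\alpha|e|/2$ in total variation, by Pinsker's inequality. Since $\mathrm{Cov}(x_r)\preceq\sigma^2(1-\rho^2)^{-1}I$, this gives $\beta(\ell)=O(\sqrt d\rho^\ell)$.

**2. Stochastic Networks with Nonlinear Sensors.** Let $x_t\in[-1,1]^d$. Given $x_{t-1}$, the coordinates are independent, and $x_t^i$ has law proportional to $e^{x(\mathbf Wx_{t-1})_i}\mu_i(dx)$. The $\mu_i$ are arbitrary probability measures on $[-1,1]$, so kinetic Ising models are included. Suppose that all absolute row and column sums of $\mathbf W$ are at most $\rho$, where $2\rho+\rho^2<1$. Sensor $i$ is any measurable function of $x_t^i$ bounded by $b$, and $b$ may be large.

We use the covariance estimate of Föllmer (1982). Suppose that changing site $q$ moves the conditional law of site $p$ by at most $\mathsf C_{pq}$ in total variation, and that $\max_p\sum_q\mathsf C_{pq}<1$. Then
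$$|\mathrm{Cov}(F,G)|\le\tfrac14\sum_{p,q}\mathrm{osc}_p(F)\,[(I-\mathsf C)^{-1}]_{pq}\,\mathrm{osc}_q(G).$$

Two laws whose log-density ratio has oscillation $o$ are within $o/4$ in total variation. The log-normalizer of each transition has second derivative in $[0,1]$. We may thus take $\mathsf C$ symmetric, with entry $|W_{ij}|$ between sites $(t,i)$ and $(t-1,j)$, and entry $\sum_l|W_{li}W_{lj}|$ between distinct sites $(t,i)$ and $(t,j)$.

The tilts in Assumption 1 act on single sites and do not affect these bounds. The row sums of $\mathsf C$ are at most $2\rho+\rho^2$, so we may take $\Lambda=b^2/(1-2\rho-\rho^2)$. Coupling the transitions coordinate by coordinate gives $\beta(\ell)\le d\rho^\ell$.

## 6 Conclusions

Under Gaussian observation noise, bounded posterior covariances make posterior expectations close to polynomials whose degree does not depend on the dimension. If the chain also mixes geometrically, signed least-squares weights give a time-uniform filter of polynomial cost at each fixed accuracy. No transition-kernel filter with non-negative weights achieves this on the same class.

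The guarantee has limits. It is an average over data from the model, and the test function may not depend on the data. The exponents are too large to be practical. The LSPF provides neither posterior samples nor an unbiased likelihood estimate. We make no claim for chaotic dynamics such as Lorenz 63, or for the non-additive noise of stochastic volatility models.

## A Supplementary Material

### A.1 Polynomial Approximation under Added Noise

We work under the hypotheses of Theorem 2, which follows from three lemmas. Let $p_s$ be the density of $Y_s$. Inner products and norms of functions at level $s$ are those of $L^2(p_s)$, with the Hilbert–Schmidt norm on tensors. Put
$$\mathcal L=-\Delta-\nabla\log p_s\cdot\nabla,\qquad H_s=-\nabla^2\log p_s=I/s-C_s/s^2 .$$
Then $\kappa_sI\preceq H_s\preceq I/s$, where $\kappa_s=1/s-\Lambda_s/s^2$. Define
$$\omega(s)=\exp\int_1^s\kappa_r\,dr,\qquad K=\frac{k+1}{\Gamma},\qquad\text{so that}\quad s/\Gamma\le\omega(s)\le s .$$

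If $F(Y_1)$ has moments of all orders, write $F_s(z)=\mathbb E[F(Y_1)\mid Y_s=z]$ for $s>1$. By the Markov property and martingale convergence, $F_s(Y_s)\to F(Y_1)$ in $L^2$ as $s\downarrow1$. Gaussian convolution is injective, so $F_s$ is zero or constant only if $F$ is.

**Lemma 1.** *For such functions $F,G$ and $s>1$,*
$$\frac d{ds}\langle F_s,G_s\rangle=-\langle\nabla F_s,\nabla G_s\rangle=-\langle G_s,\mathcal LF_s\rangle, \tag{5}$$
$$\frac d{ds}\|\nabla F_s\|^2=-\|\mathcal LF_s\|^2-\langle\nabla F_s,H_s\nabla F_s\rangle. \tag{6}$$
*In particular,*
$$\frac d{ds}\big(\omega\|\nabla F_s\|^2\big)\le-\omega\|\mathcal LF_s\|^2. \tag{7}$$

*Proof:* Each derivative of $F_s(z)$ or $\log p_s(z)$ in $(s,z)$ is a polynomial in $z$, $(s-1)^{-1}$, and conditional expectations given $Y_s=z$ of variables with moments of all orders. By Jensen's inequality, it lies in every $L^q(p_s)$, $q<\infty$, locally uniformly in $s$. This justifies the differentiations and integrations by parts below.

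Let $\mathcal D=\partial_s-\frac12\Delta-\nabla\log p_s\cdot\nabla$. Both $p_s$ and $p_sF_s$ solve the heat equation, so $\mathcal DF_s=0$. For any product $U$ of the functions above,
$$\frac d{ds}\int Up_s=\int\big(\partial_sU+\tfrac12\Delta U\big)p_s=\int(\mathcal DU-\mathcal LU)p_s=\int(\mathcal DU)p_s .$$
Since $\mathcal D(F_sG_s)=-\nabla F_s\cdot\nabla G_s$, we obtain (5).

Differentiating $\mathcal DF_s=0$ gives $\mathcal D\nabla F_s=-H_s\nabla F_s$. Hence
$$\mathcal D|\nabla F_s|^2=-2\nabla F_s\cdot H_s\nabla F_s-|\nabla^2F_s|^2 .$$
The commutation $\nabla\mathcal L=(\mathcal L+H_s)\nabla$ gives Bochner's identity,
$$\|\mathcal LU\|^2=\|\nabla^2U\|^2+\langle\nabla U,H_s\nabla U\rangle, \tag{8}$$
and (6) follows. Finally, (7) uses $\omega'=\kappa_s\omega$ and $H_s\succeq\kappa_sI$. □

In the next two lemmas, $\varphi(Y_1)$ is non-zero, has moments of all orders, and is orthogonal to $\mathcal P_k$. We write $A(s)=\|\varphi_s\|^2>0$.

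**Lemma 2.** *$A(s)=O(s^{-k-1})$ as $s\to\infty$. The constant may depend on $\varphi$, $k$ and the law of $u$.*

*Proof:* Put $X=Y_1$, $a=(s-1)^{-1/2}$ and $e_a(z)=\exp(a\,z\cdot X-a^2|X|^2/2)$. The variable $aY_s$ equals $aX$ plus an independent standard Gaussian. Therefore
$$A(s)=\int\frac{\big(\mathbb E[\varphi(X)e_a(z)]\big)^2}{\mathbb E\,e_a(z)}\,\mathcal N(dz;0,I).$$
For $a\le1$, Jensen's inequality bounds the denominator below by $e^{-C(1+|z|)}$.

The Taylor polynomial of $e_a(z)$ in $a$, of order $k$, has degree at most $k$ in $X$. It thus contributes nothing to the numerator. Since $a|z||X|\le|z|^2/8+2a^2|X|^2$, the Taylor remainder is at most
$$Ca^{k+1}(1+|z|)^{k+1}(1+|X|)^{2k+2}e^{|z|^2/8+2a^2|X|^2}.$$
As $X$ is sub-Gaussian, the numerator is at most $Ca^{2k+2}(1+|z|)^{2k+2}e^{|z|^2/4}$ for small $a$. Integrating in $z$ proves the claim. □

**Lemma 3.** *For every $s>1$, $\ \nu(s):=\omega(s)\|\nabla\varphi_s\|^2/A(s)\ge K$.*

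*Proof:* By Cauchy–Schwarz, $\|\nabla\varphi_s\|^4=\langle\varphi_s,\mathcal L\varphi_s\rangle^2\le A\|\mathcal L\varphi_s\|^2$. Then (5) and (7) give
$$\nu'\le-\frac{\omega\|\mathcal L\varphi_s\|^2}{A}+\frac{\omega\|\nabla\varphi_s\|^4}{A^2}\le0 .$$
Fix $s_0>1$. For $s\ge s_0$ we have $(\log A)'=-\nu/\omega\ge-\Gamma\nu(s_0)/s$. Hence $A(s)\ge A(s_0)(s/s_0)^{-\Gamma\nu(s_0)}$. Lemma 2 forces $\Gamma\nu(s_0)\ge k+1$. □

**Proof of Theorem 2.** Let $\varphi$ be $F$ minus its projection on $\mathcal P_k$ in $L^2(p_1)$. We may assume $\varphi\ne0$. For $s>1$, define
$$\chi=\langle\varphi_s,F_s\rangle,\qquad\mathcal E=\omega\|\nabla F_s\|^2>0,\qquad\Theta=\frac{\chi^2}{A\,\mathcal E}.$$
Wherever $\Theta>0$, equations (5) and (7) and Lemma 3 give
$$(\log\Theta)'\ \ge\ -\frac{2\sqrt A\,\|\mathcal LF_s\|}{|\chi|}+\frac K\omega+\frac{\omega\|\mathcal LF_s\|^2}{\mathcal E}\ \ge\ \frac1\omega\Big(K-\frac1\Theta\Big).$$
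The second step minimizes the quadratic in $\|\mathcal LF_s\|$.

Suppose that $\Theta(s_0)>1/K$ for some $s_0$. Then $\Theta$ increases from $s_0$ onwards, and $\omega\le s$ implies $\Theta(s)\to\infty$. For large $s$, however, $H_s\succeq I/(2s)$. Since $\varphi_s$ has mean zero, (3) then gives $\chi^2\le2sA\|\nabla F_s\|^2$, so $\Theta\le2s/\omega\le2\Gamma$. This contradiction shows that
$$\chi^2\le A\,\mathcal E/K\qquad\text{for all }s>1. \tag{9}$$

Now let $\eta=s-1\downarrow0$. Both $\chi$ and $A$ tend to $\|\varphi\|^2$. For small $\eta$, the law of $Y_1$ given $Y_s$ is $b$-strongly log-concave with $b=\eta/(1-\eta\Lambda_1)$. Also $\nabla F_s=\eta^{-1}\mathrm{Cov}(F(Y_1),Y_1\mid Y_s)$. Applying (3) to both factors of this covariance gives $\|\nabla F_s\|^2\le(b/\eta)^2\|\nabla F\|^2$. Hence $\limsup\mathcal E\le\|\nabla F\|^2$, and (9) becomes (1).

For bounded $h$, take $F(z)=\mathbb E[h\mid y=z]$. Then
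$$|\nabla F(y)|^2=|\mathrm{Cov}(h,u\mid y)|^2\le\Lambda_1\mathrm{Var}(h\mid y). \tag{10}$$
The left side of (1) equals $\mathrm{mse}_k(h)-\mathrm{mmse}(h)$, which proves (2). Both sides of (2) are continuous in $h\in L^2$, so it holds in general. □

**Proof of Corollary 1.** Let $X\sim\mu$. First suppose that $F$ is bounded, with a bounded continuous gradient. Apply (1) with $u=X/\epsilon$ and $\Gamma=1+b/\epsilon^2$ to the function $F(\epsilon\,\cdot)$. This proves the claim for the law of $X+\epsilon B_1$, with $b+\epsilon^2$ in place of $b$.

As $\epsilon\to0$, the Gram matrix of the monomials converges to an invertible matrix, and all expectations involving $F$ converge. The inequality therefore passes to the limit. Truncation and mollification extend it to Lipschitz $F$, since $\mu$ has a density. □

### A.2 The Faster Rate

We work under the hypotheses of Theorem 3 and assume, without loss of generality, that $\Lambda\ge1$.

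**Lemma 4.** *Let $r\ge1/2$ and $0<\eta\le1/(8\Lambda)$. Let $G(Y_r)$ have moments of all orders, and put $\bar G(z)=\mathbb E[G(Y_r)\mid Y_{r+\eta}=z]$. Then*
$$\|\nabla^j\bar G\|\le j!\,(2/\eta)^{j/2}\|G\|. \tag{11}$$
*If $F$ is smooth and $F,\dots,\nabla^JF\in L^2(p_r)$, then*
$$|\langle G,F\rangle|\le\sum_{j<J}\frac{\eta^j}{j!}\|\nabla^j\bar G\|\,\|\nabla^jF\|+(2\eta)^{J/2}\|G\|\,\|\nabla^JF\|. \tag{12}$$

*Proof:* Let $\varrho$ be the law of $Y_r$ given $Y_{r+\eta}=z$. Its potential has Hessian at least $(1/\eta-4\Lambda)I$, so (3) holds with $b=2\eta$. Iterating (3) componentwise shows that
$$\|U\|_{L^2(\varrho)}\le(2\eta)^{j/2}\|\nabla^jU\|_{L^2(\varrho)}\quad\text{if }\ \mathbb E_\varrho\nabla^iU=0\text{ for all }i<j. \tag{13}$$

For a symmetric tensor $T$ of order $j$, define the Appell polynomial
$$\mathsf A_j[T](x)=\Big\langle T,\ \nabla_\theta^j\frac{e^{\theta\cdot x}}{\mathbb E_\varrho e^{\theta\cdot X}}\Big|_{\theta=0}\Big\rangle .$$
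For $j\ge1$, it has mean zero under $\varrho$, and $\partial_l\mathsf A_j[T]=j\,\mathsf A_{j-1}[T_l]$, where $T_l$ fixes one index at $l$. Thus $\mathbb E_\varrho\nabla^i\mathsf A_j[T]$ equals $j!\,T$ for $i=j$, and zero otherwise. By (13),
$$\|\mathsf A_j[T]\|_{L^2(\varrho)}\le j!\,(2\eta)^{j/2}|T| .$$

Replacing $z$ by $z+\eta\theta$ tilts $\varrho$ by $e^{\theta\cdot x}$. Therefore
$$\eta^j\langle T,\nabla^j\bar G(z)\rangle=\mathbb E_\varrho\big[G\,\mathsf A_j[T]\big]. \tag{14}$$
Take the supremum over $|T|=1$, square, and average over $z$. This gives (11).

Next, (13) applies with $j=J$ to $F-\sum_{j<J}\mathsf A_j[\mathbb E_\varrho\nabla^jF]/j!$. Multiply this function by $G$, use (14), and average over $z$. The Cauchy–Schwarz and Jensen inequalities give (12). □

**Proof of Theorem 3.** By continuity and scaling, assume that $h$ is bounded and centred, with variance one. Let $F(z)=\mathbb E[h\mid y=z]$. Applying (11) with $\eta=1/(8\Lambda)$, $r=1-\eta$ and $G=\mathbb E[h\mid Y_r=\cdot\,]$ gives
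$$\|\nabla^jF\|\le j!\,(16\Lambda)^{j/2}.$$
Let $\varphi$ be the residual of $F$ after projection on $\mathcal P_k$, scaled to have norm one. If the residual is zero, there is nothing to prove. Then $\langle\varphi,F\rangle^2=\mathrm{mse}_k(h)-\mathrm{mmse}(h)$.

Fix $J\ge1$. Put $\eta=1/(2048\Lambda J^2)$, $s=1+\eta$, $b=2J\sqrt{2/\eta}$ and $a_j=\|\nabla^j\varphi_s\|$. By (11), $a_j\le b^j$ for $j\le2J$. Lemma 3 and $\omega(r)\le r$ give
$$a_0^2\le(1+\eta)^{-K}\le e^{-K\eta/2},\qquad K=(k+1)e^{-\Lambda}.$$

We claim that
$$a_j\le(2b)^ja_0^{1/2}\qquad(0\le j\le J). \tag{15}$$
Integrate by parts, and apply (8) with $H_s\preceq I$ to the components of $\nabla^{i-1}\varphi_s$. This gives $a_i^2\le a_{i-1}(a_{i+1}+a_i)$. The ratios $q_i=a_i/a_{i-1}$ thus satisfy $q_{i+1}\ge q_i-1$ as long as $a_i>0$.

The claim is clear if $j=0$ or $a_j=0$. Otherwise, put $q=(a_j/a_0)^{1/j}$.

- If $q\le4J$, then $q\le b$, and (15) follows from $a_0\le1$.
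- If $q>4J$, some $i\le j$ has $q_i\ge q$. Then $q_l\ge q-2J\ge q/2$ for $j<l\le2j$. Hence $b^{2j}\ge a_{2j}\ge a_j(q/2)^j=a_j^2/(2^ja_0)$, which again gives (15).

Finally, use (12) with $r=1$ and $G=\varphi$. Since $16J\sqrt{2\Lambda\eta}=1/2$,
$$|\langle\varphi,F\rangle|\le a_0^{1/2}\sum_{j<J}\big(16J\sqrt{2\Lambda\eta}\big)^j+\big(4J\sqrt{2\Lambda\eta}\big)^J\le2e^{-K\eta/8}+8^{-J}.$$
The choice $J=\lceil(k+1)^{1/3}\rceil$ completes the proof. □

### A.3 Covariance Bounds at Typical Data

**Proof of Theorem 4.** We may assume $a\ge1$. Fix $k$ and $\eta\in(0,1]$, and put $s_*=n^{2a}$. Call a quantity *negligible* if it decays faster than every power of $1/n$, uniformly in $|h|\le1$.

We always have $C_s\preceq s_*I$. Define $\omega$ from $\Lambda_s=\Lambda$ for $s<s_*$ and $\Lambda_s=s_*$ for $s\ge s_*$. Then $s/\Gamma\le\omega\le s$ with $\Gamma=e^{\Lambda+1}$. Put $K=(k+1)/\Gamma$. Identities (5) and (6) and Lemma 2 do not use the covariance bound, so they remain valid.

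Let $F(z)=\mathbb E[h\mid y=z]$, let $P$ be its projection on $\mathcal P_k$, and suppose that $\varphi=F-P\ne0$. Since $\|P\|\le1$, some $u_0$ with $|u_0|\le n^a$ has $\mathbb EP(u_0+B_1)^2\le1$. The orthonormal Hermite expansion of $P$ about $u_0$ has at most $(n+1)^k$ coefficients, each of absolute value at most one. Every fixed moment of $\varphi(y)$ is therefore polynomially bounded in $n$. The same holds for
$$\nabla\varphi_s=(s-1)^{-1}\mathrm{Cov}(\varphi(Y_1),Y_1\mid Y_s),$$
uniformly in $s\ge1+\eta$.

The computation in Lemma 3 now gives $\nu'\le g/A$. Here $g(s)=0$ for $s>s_*$, and for $s<s_*$,
$$g(s)=s_*\,\mathbb E\big[|\nabla\varphi_s(Y_s)|^2\,\mathbf 1\{\|C_s(Y_s)\|_{\rm op}>\Lambda\}\big].$$
By Cauchy–Schwarz, $\epsilon_n:=s_*^{k+1}\int_{1+\eta}^\infty g(s)\,ds$ is negligible.

We claim that $\nu(s_0)+\epsilon_n/A(s_0)\ge K$ for all $s_0\in[1+\eta,1+2\eta]$. Suppose instead that this sum equals $\nu_*<K$. While $\nu\le K$ and $s\le s_*$, we have $(\log A)'\ge-(k+1)/s$, and hence $A(s)\ge A(s_0)s_*^{-k-1}$. Integrating $\nu'\le g/A$ shows that $\nu$ never exceeds $\nu_*$ on $[s_0,\infty)$. Then $A(s)\ge A(s_0)(s/s_0)^{-\Gamma\nu_*}$, which contradicts Lemma 2.

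On $[1+\eta,1+2\eta]$ we thus have $A'=-\nu A/\omega\le-KA/3+\Gamma\epsilon_n$. Since $A\le1$, at $s=1+2\eta$ we obtain $A(s)\le e^{-K\eta/3}+o(1)$.

Moreover, $\nabla F_r=r^{-1}\mathrm{Cov}(h,u\mid Y_r)$, so (5) gives
$$\tau^2:=\mathbb E\big(F(Y_1)-F_s(Y_s)\big)^2=\int_1^s\|\nabla F_r\|^2dr\le2\eta\Lambda+o(1).$$
Now $\|\varphi\|^2=\langle\varphi,F\rangle\le\sqrt{A(s)}+\tau\|\varphi\|$. Therefore
$$\|\varphi\|^2\le2e^{-K\eta/6}+2\eta\Lambda+o(1).$$
For large $K$, take $\eta=6\log K/K$. For the remaining $K$, use $\|\varphi\|\le1$. □

### A.4 Theoretical Properties of the LSPF Estimator

Fix $t$ and $|h|\le1$, and write $h$ also for $h(x_t)$. For a set of times $\mathcal T$, let $\mathrm{mmse}(\mathcal T)$ and $\mathrm{mse}_k(\mathcal T)$ be the risks of estimating $h$ from $y_{\mathcal T}$. Let $\mathcal W$ be the window used by the algorithm, and let $[t]=\{1,\dots,t\}$.

**Lemma 5** (Forster and Warmuth, 2002). *$\mathbb E(\widehat I_t(h)-h)^2\le\mathrm{mse}_k(\mathcal W)+\frac2{M+1}\binom{dL+k}k$.*

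*Proof:* Give the true state the index $0$, and put $h_m=h(x_t^{(m)})$. The pairs $(z^{(m)},h_m)$, $0\le m\le M$, are independent and identically distributed.

The range of $\mathbf Q$ is $\{(P(z^{(m)}))_m:P\in\mathcal P_k\}$. Let $\Pi$ be the orthogonal projection onto this range. Then $\lambda$ is column $0$ of $\Pi$, and $\operatorname{tr}\Pi\le\binom{dL+k}k$.

Put $\widehat h_i=(1-\Pi_{ii})\sum_{j\ne i}\Pi_{ij}h_j$, so that $\widehat h_0=\widehat I_t(h)$. With $r_i=h_i-\sum_j\Pi_{ij}h_j$ and $\alpha_i=(1-\Pi_{ii})^2$, we have
$$h_i-\widehat h_i=(1-\alpha_i)h_i+\sqrt{\alpha_i}\,r_i .$$
By Cauchy–Schwarz, $(h_i-\widehat h_i)^2\le(1-\alpha_i)h_i^2+r_i^2\le2\Pi_{ii}+r_i^2$. Also $\sum_ir_i^2\le\sum_i(h_i-P(z^{(i)}))^2$ for every $P\in\mathcal P_k$. Sum over $i$, take expectations, and use exchangeability. □

**Lemma 6.** *Under Assumption 1, $\mathrm{mmse}(\mathcal W)-\mathrm{mmse}([t])\le\Lambda e^\Lambda/R+4\beta(\ell)$.*

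*Proof:* We may assume $t>L$. Let $F(y_{1:t})=I_t(h)$. By (10), $|\nabla F|^2\le\Lambda$. Split $\mathcal W$ into $R$ consecutive blocks of length $\ell$. Some block $\mathcal B=\{r+1,\dots,r+\ell\}$ satisfies $\mathbb E|\nabla_{\mathcal B}F|^2\le\Lambda/R$.

Condition on the observations in $[t]\setminus\mathcal B$. By Assumption 1, the conditional log-Laplace transform of $u_{\mathcal B}$ has Hessian at most $\Lambda I$, so the conditional law is sub-Gaussian. It also satisfies the covariance hypothesis of Theorem 2 with $\Lambda_s=\Lambda$. Inequality (1) with $k=0$ gives
$$\mathrm{mmse}([t]\setminus\mathcal B)-\mathrm{mmse}([t])=\mathbb E\,\mathrm{Var}(F\mid y_{[t]\setminus\mathcal B})\le\Lambda e^\Lambda/R .$$

By the Markov property, the joint law of $y_{1:r}$ and $(x_t,y_{r+\ell+1:t})$ is within $\beta(\ell)$ of the product of its marginals. Under the product law, $y_{1:r}$ is of no use for estimating $h$. The squared loss of an estimator with values in $[-1,1]$ lies in $[0,4]$. Hence
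$$\mathrm{mmse}([t]\setminus\mathcal B)\ge\mathrm{mmse}(\{r+\ell+1,\dots,t\})-4\beta(\ell)\ge\mathrm{mmse}(\mathcal W)-4\beta(\ell).\qquad\square$$

**Proof of Theorem 1.** The estimator depends only on $y_{1:t}$ and on independent simulations. Therefore
$$\mathbb E\big(\widehat I_t(h)-I_t(h)\big)^2=\mathbb E\big(\widehat I_t(h)-h\big)^2-\mathrm{mmse}([t]).$$
Add and subtract $\mathrm{mse}_k(\mathcal W)$ and $\mathrm{mmse}(\mathcal W)$. Lemmas 5 and 6 bound two of the three resulting differences.

For the remaining difference, take $\theta$ and $D$ in Assumption 1 to vanish outside $\mathcal W$. This shows that $u_{\mathcal W}$ is sub-Gaussian and has $C_s\preceq\Lambda I$ for $s\ge1/2$. Theorems 2 and 3 then bound $\mathrm{mse}_k(\mathcal W)-\mathrm{mmse}(\mathcal W)$ by the first term in Theorem 1. □

### A.5 Lower Bounds for Transition-Kernel Filters

**Proof of Proposition 1.** Before $y_t$ is seen, simulate $M$ independent offspring of each ancestor. The filter can take its particles from this pool of $M^2$ points without changing their law. Given $y_{1:t-1}$, the pool is independent of $y_t$.

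(a) Let $h_j(x)=h_0(x^j)$. Given the pool and $y_{1:t-1}$, the $\xi^j$ are independent and centred, and each lies in an interval of length two. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\sum_j\xi^j\widehat I_t(h_j)\le B\,\mathbb E\max_{x\in\text{pool}}\Big|\sum_j\xi^jh_j(x)\Big|\le B\sqrt{2d\log(2M^2)} .$$
On the other hand, $\mathbb E\sum_j\xi^jI_t(h_j)=d\gamma$. By Cauchy–Schwarz, these two expectations differ by at most $d\sqrt\gamma\,\mathrm{Err}_t$.

(b) For each set $\mathcal S$ of $k$ coordinates, let $h_{\mathcal S}=\prod_{j\in\mathcal S}h_j$. Then $I_1(h_{\mathcal S})=\prod_{j\in\mathcal S}\xi^j$. The vector of these $\binom dk$ quantities has second-moment matrix $\gamma^kI$.

The vector of their estimates lies in a subspace of dimension at most $M^2$. This subspace is determined by the pool, so it is independent of $y_1$. The expected squared distance from the true vector to the subspace is therefore at least $\gamma^k\big(\binom dk-M^2\big)$. Divide by $\binom dk$. □
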